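# Finite analytic systems on which the two-step Newton method is exact are triangular

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Call an operator $F$ exact if one iteration of the two-step Newton method, started at $x$, solves $F(\cdot)=F(z)$ for all $x,z$ in some ball. We prove that an exact analytic operator on an open subset of $\mathbb R^n$ or $\mathbb C^n$, with invertible derivative, is locally affinely equivalent to a unitriangular system. This system is polynomial in the unknowns that its linear equations leave free. We characterize the exact operators when $n\le4$ and when $F$ is quadratic. For holomorphic systems under the center-$\gamma_0$ condition, we deduce that an iteration error that is uniformly small on the scale $1/\gamma_0$ forces a nearly triangular derivative. Examples show that triangularity can fail if only one starting point is tested, or if a third step is allowed.

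## 1. INTRODUCTION

Throughout, $X$ and $Y$ are Banach spaces over $\mathbb K=\mathbb R$ or $\mathbb C$. We write $U(x,r)$ for an open ball and $\overline U(x,r)$ for its closure. We consider equations

$$F(x)=b, \tag{1.1}$$

where $F:D\to Y$ is analytic on a connected open set $D\subseteq X$, and $F'(x)$ has a bounded inverse for each $x\in D$.

The two-step Newton method [11] is

$$y_k=x_k-F'(x_k)^{-1}(F(x_k)-b),\qquad x_{k+1}=y_k-F'(x_k)^{-1}(F(y_k)-b). \tag{1.2}$$

Its semilocal analysis often follows Smale [10] and Wang [12]. Put $\beta=\|y_0-x_0\|$. Under the $\gamma$-condition $\|F'(x_0)^{-1}F''(x)\|\le2\gamma(1-\gamma\|x-x_0\|)^{-3}$, the method converges when $\alpha=\beta\gamma\le3-2\sqrt2$ (see [9]). With the aim of weakening this criterion, [1] also uses the center-$\gamma_0$ condition

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le(1-\gamma_0\|x-x_0\|)^{-2}-1. \tag{1.3}$$

These results bound the error by the size of the nonlinearity. Here we ask a converse question: *for which operators does (1.2) make no error, or almost none, however large the nonlinearity is?*

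Let $T(x,z)$ denote the point $x_1$ given by (1.2) for $x_0=x$ and $b=F(z)$. We call $F$ **exact** if $T(x,z)=z$ for all $x,z$ in some open ball. A single Newton step has this property only for affine operators. Method (1.2) has it for every *shear* $(p,\eta)\mapsto(p,\eta+h(p))$, and for many other operators.

The closest earlier work we know concerns quasi-translations, the polynomial maps $I+H$ with inverse $I-H$. They go back to Gordan and Noether [7] and were studied in depth by de Bondt [3, 4]. When $H(0)=0$ and $H'(0)=0$, they are the polynomial maps with $T(0,z)=z$ for all $z$. De Bondt [3] classifies them in dimension at most three, and shows that in dimension four they need not be linearly triangularizable. The homogeneous quadratic ones correspond to Jacobi–Jordan algebras, which are nilpotent in finite dimension by a theorem of Albert (see [5]).

We show that exactness from an open set of starting points forces triangular form in every finite dimension, for all analytic operators (Theorem 3.2). The main step is to show that the differences of the normalized Jacobian matrices span a Jordan algebra. Theorem 3.5 is an approximate version for holomorphic systems under (1.3).

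Section 2 derives identities valid in Banach spaces. Section 3 proves the main results, Section 4 gives examples, and Section 5 concludes.

## 2. AUXILIARY IDENTITIES

For $x,x+u\in D$ and $v\in X$, define

$$H_x(u)=F'(x)^{-1}(F(x+u)-F(x))-u,$$

$$B_x(u)=H_x'(u)=F'(x)^{-1}F'(x+u)-I,\qquad L_x(v)=H_x''(0)[v,\cdot\,].$$

Note that $L_x(v)v'=L_x(v')v$. We omit the subscript when $x$ is fixed.

Two operators are *affinely equivalent* if they differ by invertible affine maps of the domain and the target. Such a change preserves exactness and conjugates $H_x$ by a linear map. Since $D$ is connected, an analytic identity in $(x,y)$ that holds on a nonempty open subset of $D\times D$ holds on all of it. We use this repeatedly.

At a single point $x$ and for polynomial maps, the equivalence of (a) and (b) below is known [3, Proposition 1.3].

**LEMMA 2.1.** *The following are equivalent:*

*(a) $F$ is exact;*

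*(b) $B_x(u)H_x(u)=0$ whenever $x,x+u\in D$;*

*(c) $L_x(u)H_x(u)=0$ whenever $x,x+u\in D$.*

*Proof.* Fix $x$ and put $u=F'(x)^{-1}(F(z)-F(x))$. As $z$ ranges over a neighborhood of $x$, the vector $u$ ranges over a neighborhood of $0$. By (1.2),

$$T(x,z)=x+u-H(u). \tag{2.1}$$

Set $u_t=u-tH(u)$, $\psi(t)=H(u_t)-H(u)$ and $V(u)=B(u)H(u)$. Then

$$F'(x)^{-1}\big(F(T(x,z))-F(z)\big)=\psi(1),$$

and

$$\psi'(t)=B(u_t)\psi(t)-V(u_t),\qquad\psi(0)=0. \tag{2.2}$$

If (b) holds, then $\psi=0$, and (a) follows from the local injectivity of $F$.

If $V\not\equiv0$, let $V_q$ be its lowest homogeneous term. Since $u_t=u+O(\|u\|^2)$ and $B(u_t)=O(\|u\|)$, Gronwall's inequality gives $\psi(1)=-V_q(u)+O(\|u\|^{q+1})$. This is impossible when $x$ lies in a ball of exactness. Hence (a) implies (b).

To compare (b) and (c), put $J_a=F^{(a+1)}(x)[u^a,\cdot\,]$ and

$$K_{a,b}(x,u)=J_aJ_0^{-1}J_bu\qquad(a,b\ge1).$$

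For small $u$,

$$J_0B(u)H(u)=\sum_{a,b\ge1}\frac{K_{a,b}}{a!\,(b+1)!},\qquad J_0L(u)H(u)=\sum_{b\ge1}\frac{K_{1,b}}{(b+1)!}. \tag{2.3}$$

The derivative of $K_{a,b}$ with respect to $x$ in the direction $u$ is

$$K_{a+1,b}+K_{a,b+1}-J_aJ_0^{-1}K_{1,b}.$$

Suppose that $K_{1,b}\equiv0$ for all $b<m$. Induction on $a+b$ then gives

$$K_{a,b}\equiv0\quad(a+b\le m),\qquad K_{a,b}=(-1)^{a-1}K_{1,m}\quad(a+b=m+1).$$

In particular, (c) implies (b). Moreover, the term of degree $q=m+2$ in the first series of (2.3) is $K_{1,m}$ multiplied by

$$\sum_{a=1}^{q-2}\frac{(-1)^{a-1}}{a!\,(q-a)!}=\frac{1-(-1)^q(q-1)}{q!}\neq0 .$$

So (b) gives $K_{1,m}\equiv0$ for every $m$, by induction. This is (c). ∎

For $x,y\in D$ we write $P=F'(x)$, $Q=F'(y)$ and $w=w(x,y)=H_x(y-x)$. Condition (b) becomes

$$(Q-P)w=0. \tag{2.4}$$

**LEMMA 2.2.** *If $F$ is exact, then for all $x,y\in D$*

$$F''(y)[w,\cdot\,]=-(Q-P)P^{-1}(Q-P) \tag{2.5}$$

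*and*

$$(P^{-1}Q-I)^3=0. \tag{2.6}$$

*Proof.* The derivative of $w$ with respect to $y$ is $P^{-1}(Q-P)$. Differentiating (2.4) in $y$ therefore gives (2.5).

Put $u=y-x$, $H=H_x(u)$, $B=B_x(u)$ and $L=L_x$. The derivative of $w$ with respect to $x$ is $-L(u+H)$. Differentiating (2.4) in $x$ gives

$$(I+B)L(H)+BL(u)=0. \tag{2.7}$$

Let $G$ be a local inverse of $F$. By (2.1) and (2.2), $G(F(x)+Pu)=x+u-H_x(u)$ for small $u$. Thus the map that plays the role of $H_x$ for $G$ at $F(x)$ is linearly conjugate to $-H_x$. By Lemma 2.1(b), $G$ is exact. Identity (2.7) for $G$ reads

$$(I-B)L(H)+BL(u)=0 .$$

Together with (2.7), this gives $BL(H)=0$ and $L(H)=-BL(u)$. Differentiating Lemma 2.1(c) in $u$ gives $L(H)=-L(u)B$. Hence

$$BL(u)=L(u)B,\qquad B^2L(u)=0. \tag{2.8}$$

Now interchange $x$ and $y$. With $\dot B=\frac{d}{ds}B_x(su)\big|_{s=1}$, we have

$$B_y(-u)=(I+B)^{-1}-I=-(I+B)^{-1}B,\qquad L_y(-u)=-(I+B)^{-1}\dot B .$$

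So (2.8), applied at $y$, says that $\dot B$ commutes with $B$ and that $B^2\dot B=0$. Consequently $\frac d{ds}B_x(su)^3=0$ for small $u$ and $0<s\le1$. Since $B_x(0)=0$, we obtain (2.6) for $y$ near $x$, and hence everywhere. ∎

## 3. TRIANGULAR FORM

The main result uses the following conditions, called $(\mathcal H)$.

- $(\mathcal H_1)$ $F$ is analytic on a connected open set $D\ni x_0$, and $F'$ is invertible on $D$.
- $(\mathcal H_2)$ $F$ is exact.
- $(\mathcal H_3)$ $X$ has finite dimension $n\ge1$.

In the proofs we replace $F$ by $I+H_{x_0}$. Thus $X=Y$, $x_0=0$, $F(0)=0$ and $F'(0)=I$. Put $L=L_0$ and

$$\mathcal S=\operatorname{span}\{F'(x)-I:x\in D\}.$$

Differentiation shows that $\mathcal S$ contains all the operators $F''(y)[v,\cdot\,]$.

**LEMMA 3.1.** *Under $(\mathcal H)$, we have $S_1S_2+S_2S_1\in\mathcal S$ for all $S_1,S_2\in\mathcal S$, and every element of $\mathcal S$ is nilpotent.*

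*Proof.* Take $y=0$ in (2.5). Since $(P-I)^3=0$ by (2.6), we get

$$(P-I)^2=-L(w(x,0)). \tag{3.1}$$

Let $\mathcal S'=\operatorname{span}\{F'(x)^{-1}-I:x\in D\}$. Differentiating at $x=0$ shows that $\mathcal S'$ contains every $L(v)$. By (3.1),

$$P-I=(P-I)^2-(P^{-1}-I)\in\mathcal S'.$$

Hence $\mathcal S\subseteq\mathcal S'$.

By (2.5), $QP^{-1}Q-2Q+P\in\mathcal S$. Subtract the same expression for $x=0$, and use $P-I\in\mathcal S$. This gives $Q(P^{-1}-I)Q\in\mathcal S$, and so

$$Q\,\mathcal S\,Q\subseteq Q\,\mathcal S'\,Q\subseteq\mathcal S .$$

Therefore $Q^kSQ^k\in\mathcal S$ for $S\in\mathcal S$ and $k=0,1,2,\dots$. By (2.6),

$$Q^k=I+k(Q-I)+\tbinom k2(Q-I)^2 .$$

Thus $Q^kSQ^k$ is a polynomial in $k$, and its coefficients lie in $\mathcal S$. The coefficient of $k$ is $Z(y)S+SZ(y)$, where

$$Z(y)=(Q-I)-\tfrac12(Q-I)^2 .$$

Consider the linear space of operators

$$\mathcal J=\{A:AS+SA\in\mathcal S\text{ for all }S\in\mathcal S\}.$$

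It contains each $Z(y)$, and hence each $Z'(0)v=L(v)$. By (3.1) it contains $(Q-I)^2$, and so it contains $Q-I$. Thus $\mathcal S\subseteq\mathcal J$, which is the first assertion.

It follows that $S^k\in\mathcal S$ for all $S\in\mathcal S$ and $k\ge1$. By (2.6), $\mathcal S$ is spanned by nilpotent operators, so all its elements have trace zero. Hence $\operatorname{tr}S^k=0$ for all $k\ge1$, and $S$ is nilpotent. ∎

We use the following case of Jacobson's theorem on weakly closed sets [8, Chapter II, §2]. *A linear space of nilpotent operators on a finite-dimensional space that is closed under $S_1S_2+S_2S_1$ is strictly triangular in a suitable basis.*

**THEOREM 3.2.** *Suppose that $(\mathcal H)$ holds. Then $X$ has linear coordinates $(p,\eta)\in\mathbb K^r\times\mathbb K^d$, with $r\ge1$ and $r+d=n$, such that:*

*(a) $F'(x_0)^{-1}F'(x)$ is lower triangular with unit diagonal for every $x\in D$;*

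*(b) near the origin, the map $I+H_{x_0}$ has the form*

$$(p,\eta)\mapsto\big(p,\ \eta_1+h_1(p),\ \eta_2+h_2(p,\eta_1),\ \dots,\ \eta_d+h_d(p,\eta_1,\dots,\eta_{d-1})\big), \tag{3.2}$$

*where each $h_i$ is a polynomial in $\eta_1,\dots,\eta_{i-1}$ with coefficients analytic in $p$.*

*Proof.* Let $W$ be the span of the values of $H_0$. It is also the sum of the ranges of the operators in $\mathcal S$. By Lemma 3.1 and Jacobson's theorem, $W\ne X$, and $W$ has a basis in which $\mathcal S|_W$ is strictly lower triangular. Precede this basis by a basis of a complement, so that $W=\{p=0\}$.

This gives (a). It also gives (3.2) on a small box, with analytic $h_i$ that vanish to second order at $0$. The $h_i$ are linearly independent by the definition of $W$.

It remains to prove that they are polynomial in $\eta$. In the real case we complexify, so that (2.4) holds on a polydisc $\Omega\times\Omega'\subset\mathbb C^r\times\mathbb C^d$ about $0$.

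The claim is trivial for $h_1$. Suppose it holds for $h_1,\dots,h_{i-1}$. The first $r+i-1$ components of (3.2) then define an operator $\widetilde F$ on all of $\Omega\times\mathbb C^{i-1}$, with unitriangular derivative. It satisfies (2.4) near the origin, by truncation, and therefore everywhere.

The corresponding vector $\widetilde w(x,y)$ has zero $p$-part, so we regard it as an element of $\mathbb C^{i-1}$. It is polynomial in the $\eta$-part of $y$, and its degree is bounded independently of $x$ and of the $p$-part of $y$.

*For each $y\in\Omega\times\mathbb C^{i-1}$, the vectors $\widetilde w(x,y)$ with $x$ near $0$ span $\mathbb C^{i-1}$.* To see this, let a linear functional $\varphi$ on $\mathbb C^{r+i-1}$ annihilate them. It then annihilates $\widetilde w(x,y)$ for every $x$. By (2.4), for $x=y+u$ with $u$ small,

$$\widetilde F'(y)\widetilde w=\widetilde F'(x)\widetilde w=\widetilde F(y)-\widetilde F(y+u)+\widetilde F'(y+u)u=\sum_{k\ge2}\frac{k-1}{k!}\widetilde F^{(k)}(y)u^k .$$

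Hence $\chi\circ\widetilde F$ is affine, where $\chi=\varphi\circ\widetilde F'(y)^{-1}$. The independence of the $h_j$ shows that $\chi$ depends only on $p$. Then $\varphi=\chi\circ\widetilde F'(y)=\chi$ also depends only on $p$. This proves the spanning property.

Component $r+i$ of (2.4) states that, on the polydisc,

$$\nabla_\eta h_i(y)\cdot\widetilde w(x,y)=\nabla_\eta h_i(x)\cdot\widetilde w(x,y). \tag{3.3}$$

Fix $p\in\Omega$ and any $\eta^0\in\mathbb C^{i-1}$. Choose $i-1$ points $x$ near $0$ for which the vectors $\widetilde w(x,(p,\eta^0))$ form a basis. Apply Cramer's rule to the resulting equations (3.3).

This expresses each component of $\nabla_\eta h_i(p,\cdot)$ as a quotient of polynomials of bounded degree, with denominator nonzero at $\eta^0$. Since $\eta^0$ is arbitrary, this rational function has no pole in $\mathbb C^{i-1}$. It is therefore a polynomial, of degree bounded independently of $p$.

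So $h_i$ is polynomial in $\eta$. Its coefficients are Taylor coefficients at $\eta=0$, and hence are analytic on $\Omega$. ∎

In two cases we can give conditions that are also sufficient.

**THEOREM 3.3.** *(a) Suppose that $(\mathcal H_1)$ holds and $\dim X\le4$. Then $F$ is exact if and only if, near $x_0$, it is affinely equivalent to a shear $(p,\eta)\mapsto(p,\eta+h(p))$.*

*(b) Let $u\cdot v$ be a continuous commutative bilinear product on a Banach space. Then $F(x)=x+\frac12x\cdot x$ is exact near $0$ if and only if $u\cdot(u\cdot u)=0$ for all $u$.*

*Proof.* (a) For a shear, $H_x$ takes values in $\{p=0\}$, and $B_x(u)$ vanishes on this subspace. So Lemma 2.1(b) holds.

Conversely, let $F$ be exact. By Lemma 2.1(c), each product $u\cdot v=L_x(u)v$ satisfies $u\cdot(u\cdot u)=0$. In a complex commutative algebra of dimension at most four with this identity, all products of three elements vanish [5, Lemma 2.4 and Proposition 3.1]. The real case follows by complexification. Thus the tensor

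$$M_m(x)[v;v_1,\dots,v_m]=F''(x)\big[v,\,F'(x)^{-1}F^{(m)}(x)[v_1,\dots,v_m]\big]$$

vanishes identically for $m=2$.

If $M_m\equiv0$, differentiation in a direction $v_0$ gives

$$M_{m+1}(x)[v;v_0,\dots,v_m]=-F'''(x)\big[v_0,v,\,F'(x)^{-1}F^{(m)}(x)[v_1,\dots,v_m]\big].$$

So $M_{m+1}$ is symmetric in $v,v_0$, and hence in all its arguments. It vanishes on the diagonal by Lemma 2.1(c), so it is zero.

For each $x$, the values of the $F^{(m)}(x)$ with $m\ge2$ span the space $W$ of the previous proof, and $F'(x)^{-1}W=W$. Hence $F''(x)[\cdot,W]=0$. Since $F'(0)=I$, the $h_i$ in (3.2) do not depend on $\eta$.

(b) Necessity is Lemma 2.1(c) at $x=0$. For sufficiency, write $L(u)v=u\cdot v$. Polarizing $u\cdot u^2=0$ gives

$$L(u^2)=-2L(u)^2,\qquad L(u\cdot v)=-L(u)L(v)-L(v)L(u).$$

Taking $v=u^2$ gives $L(u)^3=0$. Therefore $F'(x)^{-1}=I-L(x)+L(x)^2=I-L(c)$, where $c=x+\frac12x^2$. It follows that

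$$L(u)F'(x)^{-1}u^2=-L(u)L(u^2)c=2L(u)^3c=0,$$

which is Lemma 2.1(c). ∎

**REMARK 3.4.** (a) The algebras in Theorem 3.3(b) are the Jacobi–Jordan algebras of [5]. For quadratic $F$, Theorem 3.2(a) reduces to their known nilpotency. For the link between nilpotent products of Jacobians and triangular polynomial maps, see [4, 6].

(b) The form (3.2) alone does not imply exactness. The operator $(x_1,\,x_2+x_1^2,\,x_3+x_1x_2)$ fails the test of Theorem 3.3(b).

Finally, we return to the center condition. Let $X=Y=\mathbb C^n$ with the Euclidean norm. Suppose that $F$ is holomorphic and satisfies (1.3) on $U(x_0,(1-1/\sqrt2)/\gamma_0)$. Define the scaled error

$$e(F)=\gamma_0\max\Big\{\|T(x,z)-z\|:\ x,z\in\overline U\big(x_0,\tfrac1{10\gamma_0}\big)\Big\}$$

and the distance from triangular form

$$\tau(F)=\min\ \max\Big\{\big|(F'(x_0)^{-1}F'(x)-I)_{ij}\big|:\ i\le j,\ x\in\overline U\big(x_0,\tfrac1{4\gamma_0}\big)\Big\}.$$

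The minimum is taken over all orthonormal bases.

**THEOREM 3.5.** *For every $n$ and $\varepsilon>0$ there is $\delta=\delta(n,\varepsilon)>0$ such that, for all operators as above, $e(F)<\delta$ implies $\tau(F)<\varepsilon$. For those that are polynomial of degree at most $m$, we have $\tau(F)\le C\,e(F)^\theta$, where $C,\theta>0$ depend only on $n$ and $m$.*

*Proof.* Normalize so that $x_0=0$, $\gamma_0=1$, $F(0)=0$ and $F'(0)=I$. This changes neither $e$ nor $\tau$. By (1.3), $F'$ is invertible on the whole ball, and $\|F'-I\|\le19/81$ on $\overline U(0,1/10)$. For $x,z$ in the latter ball, the intermediate point $y$ of (1.2) satisfies

$$\|y-z\|\le\frac{2\cdot19/81}{1-19/81}\,\|x-z\|\le\frac{19}{155}.$$

Hence $\|y\|<1/4$, and $T(x,z)$ is defined.

By Montel's theorem, the normalized operators form a compact family for locally uniform convergence. Both $e$ and $\tau$ are continuous on this family. If $e(F)=0$, then Theorem 3.2(a) applies. Choosing an orthonormal basis adapted to its invariant flag gives $\tau(F)=0$. So $e$ is bounded away from zero on the compact set $\{\tau\ge\varepsilon\}$.

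The normalized polynomials of degree at most $m$ form a compact semialgebraic set. On it, $e$ and $\tau$ are continuous semialgebraic functions with $e^{-1}(0)\subseteq\tau^{-1}(0)$. Under these conditions the Łojasiewicz inequality [2, Corollary 2.6.7] gives $\tau^N\le c\,e$ for some $N$ and $c$. ∎

## 4. NUMERICAL EXAMPLES

The first example is an exact operator to which the $\alpha$-criterion does not apply. The others show the limits of Theorem 3.2.

**EXAMPLE 4.1.** On $\mathbb R^5$ with the max-norm, let

$$F(\xi)=(\xi_1,\ \xi_2,\ \xi_3+\xi_1^2,\ \xi_4+\xi_1\xi_2,\ \xi_5+\xi_2\xi_3-\xi_1\xi_4).$$

This is exact by Theorem 3.3(b). Its algebra is the five-dimensional nonassociative one in [5]. For $b=(0,1,0,0,0)$, method (1.2) gives

$$x_0=(1,0,0,0,0),\qquad y_0=(0,1,1,-1,-1),\qquad x_1=(0,1,0,0,0),$$

and $F(x_1)=b$. Here $\beta=1$ and $\|F'(x_0)^{-1}F''\|\ge2$, so $\alpha\ge1$.

The matrix $B_0(e_1)$ sends $e_2$ to $e_4$ and $e_4$ to $-e_5$, so its square is nonzero. Hence the exponent in (2.6) cannot be lowered, and Theorem 3.3(a) fails in dimension five.

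**EXAMPLE 4.2.** On $\mathbb K^k\oplus\Lambda(\mathbb K^k)$, where $\Lambda$ is the exterior algebra, let

$$F(v,\omega)=(v,\ \omega+v\wedge\omega).$$

Since $v\wedge v=0$, Theorem 3.3(b) shows that $F$ is exact. The product $L(e_1)\cdots L(e_k)$ is nonzero, so any block unitriangular form has at least $k+1$ blocks.

The same formula on the sum of $\ell^2$ and its antisymmetric Fock space defines an exact operator on a Hilbert space. It has no unitriangular form with finitely many blocks.

**EXAMPLE 4.3.** One starting point is not enough. We adapt [3, Example 4.3]. On $\mathbb K^4$, put $f=\xi_1+\xi_2\xi_4-\xi_3^2$ and

$$H=(-f^4\xi_2+2f^3\xi_3-f^2\xi_4,\ f^2,\ f^3,\ f^4).$$

Direct calculation gives $f'H=0$, and then $H'H=0$. By (2.2), $F=I+H$ has inverse $I-H$. Since $H(0)=0$ and $H'(0)=0$, we get $T(0,z)=z$ for every $z$.

The components of $H$ have the distinct degrees $9,4,6,8$. So no nonzero linear combination of the components of $F$ is affine, and $F$ is not affinely equivalent to (3.2).

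**EXAMPLE 4.4.** Exactness after three steps does not force triangular form. For $p=(s,t)\in\mathbb K^2$ and $\eta\in\mathbb K^3$, let

$$F(p,\eta)=(p,\ \eta+M(p)\eta),\qquad M(p)=\begin{pmatrix}0&s&0\\ t&0&s\\ 0&-t&0\end{pmatrix}.$$

This classical space of nilpotent matrices also underlies Suttles' algebra (see [5, Remark 2.6]).

Keep the derivative fixed at the starting point $(p,\eta)$, and let $(p^*,\eta^*)$ be the solution. The first step finds $p^*$. Each step, including the first, multiplies the error in $\eta$ by $-R$, where

$$R=(I+M(p))^{-1}M(p^*-p).$$

Since $\det(I+M(\cdot))\equiv1$, we have $\det(I+\lambda R)=1$ for all $\lambda$. Hence $R^3=0$, and three steps always give the solution.

However, $M(1,0)M(0,1)=\operatorname{diag}(1,-1,0)$ is not nilpotent. So the conclusion of Theorem 3.2(a) fails.

## 5. CONCLUSION

A finite analytic system with invertible derivative on which the two-step Newton method is exact has, locally and in suitable coordinates, the triangular form (3.2). For holomorphic systems under the center-$\gamma_0$ condition, the largest error on the ball of radius $1/(10\gamma_0)$ is at least $\delta(n,\varepsilon)/\gamma_0$, unless the derivative is within $\varepsilon$ of triangular form. The constants in this last statement come from compactness and are not explicit. We also leave open how many blocks an exact system in $n$ unknowns can require. Example 4.2 shows that about $\log_2n$ can be necessary.
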